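\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{remark}
\newtheorem{rmk}{Remark}
\newtheorem{ass}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\inner}[2]{\left\langle#1,#2\right\rangle}
\newcommand{\tol}{\mathit{tol}}
\newcommand{\one}{\mathbf{1}}

\title{A Staircase Law for the Minimax Gradient Sampling Cost\\ of Well-Conditioned Finite Sums}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the leading constant in the number of component gradients needed to minimize an average of $N$ functions in unrestricted dimension. We treat three classes with condition number $\kappa\ge2$, each governed by a noise parameter $\nu$. The first is the class used by Carlon, Espath, Holdorf, and Tempone to analyze \texttt{SGD-MICE}, where $\nu=\sigma^2\ge2$ bounds the relative second moment of gradient differences. The others are strongly convex sums of smooth convex functions ($\nu=\kappa$) and mean-square smooth gradient-dominated sums ($\nu=\kappa^2$). As $N/\nu\to\infty$, the minimax expected cost of reaching expected error $\tol$ is
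\[
(1+o(1))\,N\left\lceil\frac{\log(E_0/\tol)}{\log(N/\nu)}\right\rceil ,
\]
a whole number of passes over the data. Here $E_0$ is an explicit error scale and $\tol=o(E_0)$. The formula excludes tolerances of the same order as a threshold $E_0(\nu/N)^j$, and in the first class it requires an explicit start-up cost to be $o(N)$. For fixed parameters in that class and non-integer $a>1$, a squared gradient norm of $N^{-a}$ costs $\lfloor a\rfloor+o(1)$ passes, whereas the bound for \texttt{SGD-MICE} is of order $\log N$ passes. The lower bound holds for all randomized algorithms, with proximal queries allowed, and uses quadratics indexed by a tree of words.

\medskip
\noindent\textbf{AMS subject classifications:} 90C15 $\cdot$ 90C60 $\cdot$ 65K05 $\cdot$ 65C05
\end{abstract}

\section{Introduction}\label{sec:intro}

We consider the minimization of an average $F$ of $N$ functions by methods that evaluate one of them at a time. A \emph{pass} is a budget of $N$ such evaluations, spent in any way. When $N$ is large compared with the conditioning of the problem, a few passes already give high accuracy. A cost estimate with an unspecified constant then says little, since the number of passes is itself that constant.

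Our starting point is the Multi-Iteration stochastiC Estimator (\texttt{MICE}) of Carlon, Espath, Holdorf, and Tempone \cite{mice}. It estimates the gradient by a telescoping sum of sampled differences along the optimization path. For finite sums, its sample sizes account for the finite population correction: the mean of $M$ components drawn without replacement has variance proportional to $1/M-1/N$. With the problem parameters fixed, \cite[\S3.2.2]{mice} bounds the expected cost for \texttt{SGD-MICE} to reach $\norm{\nabla F}^2\le\tol$ by
\begin{equation}\label{eq:source}
\mathcal O\Big(N\log\Big(1+\frac1{N\,\tol}\Big)+\log\frac1{\tol}\Big).
\end{equation}
This bound passes smoothly from the Monte Carlo rate $\tol^{-1}$ to linear convergence. We ask how far it can be improved, with the error measured in expectation.

The optimal cost follows the finite population correction up to one pass, and then climbs a staircase. Let $V$ bound the gradient variance at the minimizer, and keep the parameters fixed within the ranges of \S\ref{sec:setting}. If $\tol\to0$ with $N\,\tol$ bounded below, the minimax cost is asymptotic to $NV/(V+N\,\tol)$ (Theorem~\ref{thm:first}). For each integer $k\ge1$, it is asymptotic to $kN$ throughout the range $N^{-k-1}\ll\tol\ll N^{-k}$ (Corollary~\ref{cor:cost}). For example, the best error after $2.99$ passes has the same order $N^{-3}$ as after $2.01$ passes, while $3.01$ passes give order $N^{-4}$. We prove the same staircase for two standard classes of finite sums, allowing the condition number to grow with $N$.

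Earlier work determines the cost up to constant factors. For smooth convex components with a strongly convex average, Agarwal \& Bottou \cite{agarwal} give a lower bound for deterministic methods. Woodworth \& Srebro \cite{woodworth} treat randomized methods with gradient and proximal queries, and obtain the optimal order when the condition number $\kappa$ exceeds a multiple of $N$. For $\kappa\le N$, Hannah et al.\ \cite{hannah} show that a variant of \texttt{SVRG} \cite{svrg} reduces the optimality gap by a factor $\varepsilon$ at cost
\[
\mathcal O\Big(N+\frac{N\log(1/\varepsilon)}{1+\log(N/\kappa)}\Big).
\]
They match this order for a class of oblivious linear iterative methods, and Xie, Luo, and Zhang \cite{xie} give lower bounds under a span condition. Recently, Peng, Tang, and Jia \cite{peng} determined the minimax expected cost for gradient-dominated finite sums up to universal constants, including the range $\kappa\le\sqrt N$. To our knowledge, neither the leading constant nor the rounding to an integer was known in any of these settings.

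A sharp constant needs a new hard instance. The usual ones distribute the links of a chain among the components; see \cite{woodworth,arjevani}. With convex components, the squared coordinates of the minimizer then decay by about $(\kappa/N)^2$ per link. On the other side, the standard analysis of \texttt{SVRG} gives a contraction of about $(\kappa/N)^{1/2}$ per full gradient. The correct factor is $\kappa/N$. To prove this, we replace the chain by a tree that has one branch for each order in which the components could be needed. An algorithm learns a node only if the labels leading to it form a subsequence of the queried indices. Any sequence of length $pN$, with $p<k$, misses a positive fraction of the words of length $k$.

Our upper bounds combine known tools: the estimators of \texttt{SVRG} and \texttt{SARAH} \cite{sarah}, both of which have the \texttt{MICE} form, geometrically growing batches as in \cite{frostig}, and halved step-sizes as in \cite{hazan}. For an infinite population and smooth strongly convex objectives, the sharp cost $V/\tol$ is already attained in \cite{root}.

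\subsection{Finite sum minimization and its minimax cost}\label{sec:setting}

Let $f_1,\dots,f_N\colon\R^d\to\R$ be differentiable, and suppose that
\[
F(\xi)=\frac1N\sum_{i=1}^Nf_i(\xi)
\]
attains its minimum $F^*$, with $F(0)-F^*\le\Delta$. A function is $L$-smooth if its gradient is $L$-Lipschitz. We call $F$ $\mu$-gradient-dominated if it satisfies the Polyak--\L ojasiewicz inequality $\norm{\nabla F}^2\ge2\mu(F-F^*)$, and we write $\kappa=L/\mu$. Each of the next assumptions defines a separate problem class.

\begin{ass}[Relative gradient differences]\label{as:mice}
$F$ is $L$-smooth and $\mu$-gradient-dominated. For all $x,y$ and some minimizer $\xi^*$,
\begin{equation}\label{eq:relative}
\frac1N\sum_{i}\norm{\nabla f_i(x)-\nabla f_i(y)}^2\le\sigma^2\norm{\nabla F(x)-\nabla F(y)}^2,
\qquad
\frac1N\sum_i\norm{\nabla f_i(\xi^*)}^2\le V.
\end{equation}
\end{ass}

\begin{ass}[Convex components]\label{as:convex}
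Each $f_i$ is convex and $L$-smooth, and $F$ is $\mu$-strongly convex.
\end{ass}

\begin{ass}[Mean-square smoothness]\label{as:pl}
$F$ is $\mu$-gradient-dominated, and for all $x,y$ we have $\frac1N\sum_i\norm{\nabla f_i(x)-\nabla f_i(y)}^2\le L^2\norm{x-y}^2$.
\end{ass}

Assumption~\ref{as:mice} is the setting of the cost analysis in \cite{mice}, where $F$ is also taken to be convex. Our results hold with or without that addition, because all our hard objectives are strongly convex.

Table~\ref{tab:classes} assigns to each class an error criterion, a noise parameter $\nu$, an error scale $E_0$, and a start-up cost $T_0$. We put $R=N/\nu$ and assume throughout that
\begin{equation}\label{eq:standing}
\kappa\ge2,\qquad 2\le\nu\le N,\qquad\text{and, under Assumption~\ref{as:mice},}\quad 0<V<\mu N\Delta .
\end{equation}
The letter $C$ denotes universal constants.

\begin{table}[h]
\centering
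\caption{The three problem classes.}\label{tab:classes}
\smallskip
\begin{tabular}{lcccc}
\toprule
Class & Error at $\xi$ & $\nu$ & $E_0$ & $T_0$\\
\midrule
Assumption~\ref{as:mice} & $\norm{\nabla F(\xi)}^2$ & $\sigma^2$ & $V/N$ & $\sigma^2\kappa^2\log\big(N(2+L\Delta/V)\big)$\\
Assumption~\ref{as:convex} & $F(\xi)-F^*$ & $\kappa$ & $\Delta$ & $0$\\
Assumption~\ref{as:pl} & $F(\xi)-F^*$ & $\kappa^2$ & $\Delta$ & $0$\\
\bottomrule
\end{tabular}
\end{table}

An algorithm knows $N$, $d$, and the parameters of the class. In one query it chooses an index $i$, a point $\xi\in\R^d$, and a number $h>0$. It receives $f_i(\xi)$, $\nabla f_i(\xi)$, and the minimizer of $f_i+\norm{\cdot-\xi}^2/(2h)$ if there is a unique one. Its queries, stopping time, and output are arbitrary measurable functions of the past answers and of its own randomness. Its cost is the number of queries. Our upper bounds use gradients only.

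The \emph{minimax error} $\mathcal E(T)$ is the infimum of the worst-case expected error over algorithms whose expected cost is at most $T$ on every problem in the class. The \emph{minimax cost} $\mathcal C(\tol)$ is the infimum of the worst-case expected cost over algorithms whose expected error is at most $\tol$ on every problem in the class. Both worst cases range over all dimensions $d$.

\subsection{Paper outline}

In \S\ref{sec:upper}, we build optimizers that gain a factor of order $R$ from each full gradient. In \S\ref{sec:lower}, we construct the hard finite sum (\S\ref{sec:tree}), bound what queries reveal about it (\S\ref{sec:info}), and deduce the lower bound (\S\ref{sec:lb}). In \S\ref{sec:cost}, we derive the minimax cost beyond one pass (\S\ref{sec:many}) and within the first pass (\S\ref{sec:first}).

\section{Multi-iteration optimizers with few full gradients}\label{sec:upper}

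Unless stated otherwise, the indices in this section are drawn uniformly and independently of the past. For a random vector $X$, we write $\norm{X}_{L^2}=(\E\norm X^2)^{1/2}$.

\subsection{Error of an add-only stage}

Under Assumption~\ref{as:mice}, and under Assumption~\ref{as:pl} with the convention $\sigma=1$, the function $F$ is $L$-smooth and
\begin{equation}\label{eq:mss}
\frac1N\sum_i\norm{\nabla f_i(x)-\nabla f_i(y)}^2\le\sigma^2L^2\norm{x-y}^2 .
\end{equation}
A \emph{stage} with parameter $\delta\in(0,1/16]$ starts from a random point $\xi_0=y$ and a random estimate $v_0$ of $\nabla F(y)$. With $K=\lceil\kappa/\delta\rceil$ and $b=\lceil\sigma^2K/\delta\rceil$, it iterates
\[
\xi_{j+1}=\xi_j-\frac{v_j}L,\qquad
v_{j+1}=v_j+\frac1b\sum_{i\in\mathcal I_j}\big(\nabla f_i(\xi_{j+1})-\nabla f_i(\xi_j)\big),
\]
where $\mathcal I_j$ is a list of $b$ fresh indices. It returns a uniformly chosen point $y^+$ among $\xi_0,\dots,\xi_{K-1}$. This is the \texttt{SARAH} recursion, or add-only \texttt{MICE} with fixed sample sizes. Apart from computing $v_0$, it costs at most $2Kb\le C\sigma^2\kappa^2\delta^{-3}$.

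\begin{lem}[Error of a stage]\label{lem:stage}
Let Assumption~\ref{as:mice} or~\ref{as:pl} hold, and put $e=\norm{v_0-\nabla F(y)}_{L^2}$ and $g=(2\mu\,\E[F(y)-F^*])^{1/2}$. Then
\begin{equation}\label{eq:stage}
2\mu\,\E[F(y^+)-F^*]\le\E\norm{\nabla F(y^+)}^2\le\frac{e^2+\delta g^2}{1-4\delta}.
\end{equation}
If $\delta=1/16$, $g\le\gamma$, and $e\le\gamma/4$, then
\begin{equation}\label{eq:halve}
\norm{\nabla F(y^+)}_{L^2}\le\gamma/2,\qquad\norm{y^+-y}_{L^2}\le17\gamma/\mu .
\end{equation}
\end{lem}

\begin{proof}
Let $e_j=v_j-\nabla F(\xi_j)$. Denote by $G$, $Z$, and $W$ the averages over $0\le j<K$ of $\E\norm{\nabla F(\xi_j)}^2$, $\E\norm{e_j}^2$, and $\E\norm{v_j}^2$. Smoothness gives
\[
F(\xi_{j+1})\le F(\xi_j)-\frac{\norm{\nabla F(\xi_j)}^2}{2L}+\frac{\norm{e_j}^2}{2L}.
\]
Summing over $j$, we get $G\le\kappa g^2/K+Z\le\delta g^2+Z$.

The increment $e_{j+1}-e_j$ has conditional mean zero. By \eqref{eq:mss}, its conditional second moment is at most $\sigma^2\norm{v_j}^2/b$. Hence $Z\le e^2+\delta W$. Also $W\le2G+2Z\le2\delta g^2+4Z$. It follows that $(1-4\delta)Z\le e^2+2\delta^2g^2$, and so
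\[
\max\{G,W/4\}\le\delta g^2+Z\le\frac{e^2+\delta g^2}{1-4\delta}.
\]
Since $G=\E\norm{\nabla F(y^+)}^2$, this and gradient dominance prove \eqref{eq:stage}. Under the hypotheses of \eqref{eq:halve}, the last fraction is at most $\gamma^2/6$ and $K\le17\kappa$. The bound $\norm{y^+-y}_{L^2}\le K\sqrt W/L$ completes the proof.
\end{proof}

\subsection{Error after a given number of full gradients}

\begin{lem}[Cost before the first full gradient]\label{lem:warm}
Under Assumption~\ref{as:mice}, for every $\tau>0$, a point $y$ with $\E\norm{\nabla F(y)}^2\le\tau$ can be computed at cost at most $CV/\tau+C\sigma^2\kappa^2\log(2+L\Delta/\tau)$.
\end{lem}

\begin{proof}
By \eqref{eq:relative} and the triangle inequality,
\begin{equation}\label{eq:second}
\frac1N\sum_i\norm{\nabla f_i(y)}^2\le\big(\sqrt V+\sigma\norm{\nabla F(y)}\big)^2 .
\end{equation}
Let $y_0=0$ and $\gamma_s=2^{-s}\sqrt{2L\Delta}$, so that $\norm{\nabla F(y_0)}\le\gamma_0$ by smoothness. While $\gamma_s^2>\tau$, obtain $y_{s+1}$ from $y_s$ by a stage with $\delta=1/16$. For $v_0$, use the mean of $\lceil32(V/\gamma_s^2+\sigma^2)\rceil$ sampled gradients at $y_s$.

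If $\norm{\nabla F(y_s)}_{L^2}\le\gamma_s$, then $g\le\gamma_s$ by gradient dominance and $e\le\gamma_s/4$ by \eqref{eq:second}. Thus \eqref{eq:halve} gives $\norm{\nabla F(y_{s+1})}_{L^2}\le\gamma_{s+1}$. There are at most $C\log(2+L\Delta/\tau)$ stages, and the terms $V/\gamma_s^2$ sum to at most $4V/(3\tau)$.
\end{proof}

\begin{prop}[Gain from one full gradient]\label{prp:pass}
In each of the three classes, let $y_0$ be a random point with finite expected error, and let $0<q<1$. A point whose expected error is at most $q$ times that of $y_0$ can be computed at cost at most $N+C\nu/q$, plus $C\sigma^2\kappa^2\log(2/q)$ under Assumption~\ref{as:mice}.
\end{prop}

\begin{proof}
Compute $\nabla F(y_0)$ with $N$ queries. For a uniform index $i$,
\begin{equation}\label{eq:cv}
\phi_i(x)=\nabla F(y_0)+\nabla f_i(x)-\nabla f_i(y_0)
\end{equation}
is then an unbiased estimate of $\nabla F(x)$ that costs two queries.

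\emph{Assumptions~\ref{as:mice} and~\ref{as:pl}.} Let $\gamma_0^2$ be $\E\norm{\nabla F(y_0)}^2$ in the first case and $2\mu\,\E[F(y_0)-F^*]$ in the second. Put $\gamma_s=2^{-s}\gamma_0$. Obtain $y_{s+1}$ from $y_s$ by a stage with $\delta=1/16$, where $v_0$ is the mean of $M_s=\lceil16\cdot34^2\,\nu\,4^s\rceil$ samples of $\phi_i(y_s)$.

We show by induction that stage $s$ has $g\le\gamma_s$ and $e\le\gamma_s/4$. Suppose this holds for all earlier stages. Then Lemma~\ref{lem:stage}, or the choice of $\gamma_0$ if $s=0$, gives $g\le\gamma_s$. Under Assumption~\ref{as:mice},
\[
M_se^2\le\sigma^2\norm{\nabla F(y_s)-\nabla F(y_0)}_{L^2}^2\le4\nu\gamma_0^2 .
\]
Under Assumption~\ref{as:pl}, summing the displacements in \eqref{eq:halve} gives
\[
M_se^2\le L^2\norm{y_s-y_0}_{L^2}^2\le L^2(34\gamma_0/\mu)^2=34^2\nu\gamma_0^2 .
\]
In both cases $e\le\gamma_s/4$.

After $S=\lceil\log_4(1/q)\rceil$ stages, the expected error is at most $q$ times its initial value. The stages cost at most $C\nu/q+C\sigma^2\kappa^2S$. Under Assumption~\ref{as:pl}, we have $\sigma^2\kappa^2=\nu$, so the first term absorbs the second.

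\emph{Assumption~\ref{as:convex}.} Smoothness and convexity of the components give the standard inequality \cite[proof of Theorem~1]{svrg}
\[
\frac1N\sum_i\norm{\phi_i(x)}^2\le4L\big(F(x)-F^*+F(y_0)-F^*\big).
\]
Let $a_0=\E[F(y_0)-F^*]$. A step $x^+=x-h\phi_i(x)$ with $h\le1/(4L)$ therefore satisfies
\[
\E\norm{x^+-\xi^*}^2\le\E\norm{x-\xi^*}^2-h\,\E[F(x)-F^*]+4Lh^2a_0 .
\]
From $y_s$, take $K_s=\lceil32\kappa2^s\rceil$ steps of size $h_s=2^{-s}/(4L)$. Let $y_{s+1}$ be the average of the points from which these steps are taken. By convexity and strong convexity, $a_s=\E[F(y_s)-F^*]$ satisfies
\[
a_{s+1}\le\frac{2a_s}{\mu h_sK_s}+4Lh_sa_0\le\frac{a_s}4+2^{-s}a_0 .
\]
Induction gives $a_s\le2^{2-s}a_0$. Stopping at $s=\lceil\log_2(4/q)\rceil$ costs at most $C\kappa/q$.
\end{proof}

\begin{thm}[Upper bound]\label{thm:upper}
In each of the three classes, under \eqref{eq:standing}, for every integer $k\ge0$ and $\eta\in(0,1]$ there is an algorithm whose cost is at most $kN+(k+1)(\eta N+CT_0)$ and whose expected error is at most
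\[
\frac{C}{\eta}\,E_0\Big(\frac{C}{\eta R}\Big)^{k}.
\]
\end{thm}

\begin{proof}
Let $C_1\ge1$ exceed the constants in Lemma~\ref{lem:warm} and Proposition~\ref{prp:pass}. Under Assumption~\ref{as:mice}, first apply Lemma~\ref{lem:warm} with $\tau=C_1V/(\eta N)$, at cost at most $\eta N+CT_0$. In the other classes, start at the origin. In all cases the expected error is now at most $C_1E_0/\eta$.

Put $q=C_1/(\eta R)\ge1/N$. If $q\ge1$, stop. Otherwise, apply Proposition~\ref{prp:pass} $k$ times. Each application costs at most $N+\eta N+CT_0$.
\end{proof}

\section{A finite sum that requires whole passes}\label{sec:lower}

\subsection{Quadratics on a tree of words}\label{sec:tree}

Fix integers $k,D\ge1$ and an amplitude $\alpha>0$. A \emph{word} is a sequence $w=(i_1,\dots,i_\ell)$ of indices in $\{1,\dots,N\}$, of length $1\le|w|=\ell\le k$, in which consecutive indices differ. For $|w|\ge2$, let $w^-$ be $w$ without its last index. We identify a word of length one with its index. The variable $\xi$ has one block $\xi_w\in\R^D$ for every word.

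Draw the following \emph{hidden variables} independently: a uniform unit vector $u_i\in\R^D$ for each index $i$, and a Haar-distributed orthogonal $D\times D$ matrix $O_w$ for each word with $|w|\ge2$. Set $u_w=O_wu_{w^-}$ recursively, and define
\begin{equation}\label{eq:fi}
f_i(\xi)=\frac12\norm\xi^2-\alpha\inner{u_i}{\xi_i}
+\frac18\sum_{\substack{|w|\ge2\\ w\text{ ends in }i}}\norm{\sqrt\nu\,\xi_w-O_w\xi_{w^-}}^2 .
\end{equation}
For Assumption~\ref{as:pl}, we use a second splitting of the same average $F$:
\begin{equation}\label{eq:fit}
\tilde f_i(\xi)=f_i(\xi)-\frac\nu8\sum_{\substack{|w|\ge2\\ w\text{ ends in }i}}\norm{\xi_w}^2+\frac\nu{8N}\sum_{|w|\ge2}\norm{\xi_w}^2 .
\end{equation}
For a fixed $i$, the pairs $\{w^-,w\}$ in \eqref{eq:fi} are disjoint. Indeed, $w$ ends in $i$, $w^-$ does not, and each determines the other. None of these pairs contains the word $i$.

\begin{lem}[Regularity]\label{lem:reg}
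Let $2\le\nu\le N$. For every value of the hidden variables:
\begin{enumerate}
\item[(a)] $I\preceq\nabla^2F\preceq2I$ and $F(0)-F^*\le\alpha^2/(2N)$;
\item[(b)] each $f_i$ is convex and $\nu$-smooth;
\item[(c)] the $f_i$ satisfy \eqref{eq:relative} with $\sigma^2=\nu$ and $V=4\alpha^2$;
\item[(d)] if $\nu\ge4$, each $\tilde f_i$ is $\sqrt\nu$-smooth.
\end{enumerate}
\end{lem}

\begin{proof}
Write $\nabla^2f_i=I+A_i$, and let $\bar A=N^{-1}\sum_iA_i$ and $H=I+\bar A$. Because the pairs are disjoint, $A_i$ is $(\nu+1)/4$ times an orthogonal projection. This proves (b), since $1+(\nu+1)/4\le\nu$.

Each word has at most $N-1$ extensions by one index, so
\[
0\le\inner{\xi}{\bar A\xi}=\frac1{4N}\sum_{|w|\ge2}\norm{\sqrt\nu\,\xi_w-O_w\xi_{w^-}}^2\le\frac{\nu+N-1}{2N}\norm\xi^2\le\norm\xi^2 .
\]
Together with $\norm{\nabla F(0)}^2=\alpha^2/N$, this proves (a).

Using $A_i^2=\frac{\nu+1}4A_i$ and $4\bar A\preceq H^2$, we obtain
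\[
\frac1N\sum_i(I+A_i)^2=H^2-\bar A^2+\frac{\nu+1}4\bar A\preceq\Big(1+\frac{\nu+1}{16}\Big)H^2\preceq\nu H^2 .
\]
This is the first inequality in \eqref{eq:relative}. Apply it to the points $\xi^*$ and $0$. Since $\norm{\nabla f_i(0)}=\alpha$, the root mean square of $\norm{\nabla f_i(\xi^*)}$ is at most $\alpha+\sqrt\nu\norm{\nabla F(0)}\le2\alpha$. This proves (c).

Finally, $\nabla^2\tilde f_i$ has a diagonal part of norm at most $1+\frac14+\frac\nu{4N}\le\frac32$. Its off-diagonal part has norm at most $\sqrt\nu/4$. The sum is at most $\sqrt\nu$ when $\nu\ge4$.
\end{proof}

\begin{lem}[The minimizer]\label{lem:min}
The minimizer of $F$ has blocks $\xi^*_w=c_{|w|}u_w$, where the numbers $c_\ell$ do not depend on the hidden variables and
\[
c_k\ge\frac{2\alpha}{3N}\Big(\frac{\sqrt\nu}{6N}\Big)^{k-1}.
\]
\end{lem}

\begin{proof}
At a point with blocks $c_{|w|}u_w$, the block of $\nabla F$ at a word $w$ of length $\ell$ is $u_w$ times
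\begin{equation}\label{eq:stat}
d_\ell c_\ell-\frac\alpha N\one_{\ell=1}-\frac{\sqrt\nu}{4N}c_{\ell-1}-\frac{\sqrt\nu(N-1)}{4N}c_{\ell+1}.
\end{equation}
Here $c_0=c_{k+1}=0$ and $d_\ell=1+\frac\nu{4N}\one_{\ell\ge2}+\frac{N-1}{4N}\one_{\ell<k}\le\frac32$. Thus $\nabla F$ maps the subspace of such points into itself, and the minimizer over this subspace is $\xi^*$.

The restriction of $F$ to the subspace, as a function of $(c_\ell)$, does not depend on the hidden variables. It does not increase when every $c_\ell$ is replaced by $|c_\ell|$, so uniqueness gives $c_\ell\ge0$ at the minimizer. Setting \eqref{eq:stat} to zero now yields $c_1\ge2\alpha/(3N)$ and $c_\ell\ge\sqrt\nu\,c_{\ell-1}/(6N)$.
\end{proof}

\subsection{Information revealed by a sequence of queries}\label{sec:info}

Run an algorithm for at most $T$ queries. For a word $w=(i_1,\dots,i_k)$, let $\tau_0=0$, and let $\tau_\ell$ be the first time after $\tau_{\ell-1}$ at which the index $i_\ell$ is queried. Put $\tau_\ell=\infty$ if there is no such time. We say that $w$ is \emph{missed} if $\tau_k>T$, that is, if $w$ is not a subsequence of the queried indices.

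\begin{lem}[Number of missed words]\label{lem:count}
Let $1\le m\le N-1$ be an integer. If $T<k(N-m)$, every sequence of at most $T$ queries misses at least $m^k$ words of length $k$.
\end{lem}

\begin{proof}
Choose the indices of the word one at a time. If $\tau_{\ell-1}$ is finite, at least $m+1$ indices are absent from the next $N-m-1$ queries. At least $m$ of them differ from the previous index of the word, and each gives $\tau_\ell\ge\tau_{\ell-1}+N-m$. If $\tau_{\ell-1}=\infty$, all $N-1\ge m$ admissible indices give this inequality. Each of the resulting words has $\tau_k\ge k(N-m)>T$.
\end{proof}

We next show that the direction $u_w$ of a missed word stays unknown. To this end, we let a query at $(i,\xi)$ reveal
\begin{equation}\label{eq:reveal}
u_i,\qquad\text{and}\qquad O_w\xi_{w^-},\ \ O_w^\top\xi_w\quad\text{for all $w$ with $|w|\ge2$ that end in $i$}.
\end{equation}
These vectors determine the value and gradient of $f_i$ and of $\tilde f_i$ at $\xi$. They also determine the proximal point. Indeed, the proximal problem separates into single blocks and the pairs $\{w^-,w\}$. On a pair, the right-hand side of its linear system is $(\xi_{w^-},\xi_w)/h$, and the matrix has the form
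\[
\begin{pmatrix}\beta_1I&\beta_2O_w^\top\\ \beta_2O_w&\beta_3I\end{pmatrix}
\]
with known scalars. The scalars decide whether it is positive definite, and its inverse has the same form.

Let $\mathcal H_t$ be the $\sigma$-field generated by the randomness of the algorithm and by \eqref{eq:reveal} for the first $t$ queries. The next proof conditions a rotation-invariant matrix on adaptive products, a technique familiar from matrix--vector query lower bounds \cite{braverman,chewi}.

\begin{lem}[Missed words stay hidden]\label{lem:hide}
Fix $T$ and $k$, and let $D>2T$. There are numbers $\varepsilon(D)$, depending only on $T$, $k$, and $D$ and tending to zero as $D\to\infty$, such that
\[
\E\big[\inner{y}{u_w}^2\one_{w\text{ is missed}}\big]\le\varepsilon(D)
\]
for every algorithm, every word $w$ of length $k$, and every $\mathcal H_T$-measurable $y\in\R^D$ with $\norm y\le1$.
\end{lem}

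\begin{proof}
Let $w=(i_1,\dots,i_k)$ have prefixes $w_1,\dots,w_k$. Define $\varepsilon_\ell$ as the supremum of
\[
\E\big[\inner y{u_{w_\ell}}^2\one_{\tau_\ell>t}\big]
\]
over $0\le t\le T$ and $\mathcal H_t$-measurable $y$ with $\norm y\le1$. Until $i_1$ is queried, the run does not depend on $u_{i_1}$. Hence $\varepsilon_1\le1/D$.

Let $\ell\ge2$, $O=O_{w_\ell}$, and $u=u_{w_{\ell-1}}$. Let $U_t$ be the span of the vectors $\xi_{w_{\ell-1}}$ and $O^\top\xi_{w_\ell}$ over all queries $(i_\ell,\xi)$ made up to time $t$. This space is $\mathcal H_t$-measurable and has dimension at most $2T$. Denote its orthogonal projection by $P_t$.

Condition on $\mathcal H_t$ and on all hidden variables other than $O$. Then $u$ is fixed, $O$ is fixed on $U_t$, and $O$ restricts to a uniformly random isometry from $U_t^\perp$ onto $(OU_t)^\perp$. To see the last claim, reveal the products one at a time. A product $Ox$, with $x$ determined by the past, reveals the image of one given vector in the current complement. A uniform isometry conditioned on such an image is uniform between the remaining complements. A product $O^\top x$ is handled by applying the same fact to the inverse isometry.

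Under this conditioning, $\inner y{O(I-P_t)u}$ has mean zero and second moment at most $1/(D-2T)$. Since $\{\tau_\ell>t\}\in\mathcal H_t$, we get
\begin{equation}\label{eq:haar}
\E\big[\inner y{Ou}^2\one_{\tau_\ell>t}\big]\le\E\big[\norm{P_tu}^2\one_{\tau_\ell>t}\big]+\frac1{D-2T}.
\end{equation}

On the event $\tau_\ell>t$, no query at a time in $[\tau_{\ell-1},t]$ has index $i_\ell$. For the time $\tau_{\ell-1}$ itself, this holds because $i_{\ell-1}\ne i_\ell$. Thus $U_t=U_{t'}$ for $t'=\min\{t,\tau_{\ell-1}-1\}$, and
\[
\norm{P_tu}^2\one_{\tau_\ell>t}\le\sum_{t'=0}^T\norm{P_{t'}u}^2\one_{\tau_{\ell-1}>t'} .
\]
Expand each $\norm{P_{t'}u}^2$ in an $\mathcal H_{t'}$-measurable orthonormal basis of $U_{t'}$. Then \eqref{eq:haar} gives
\[
\varepsilon_\ell\le2T(T+1)\,\varepsilon_{\ell-1}+\frac1{D-2T}.
\]
Iterating up to $\ell=k$ proves the lemma.
\end{proof}

\subsection{Lower bound on the error}\label{sec:lb}

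\begin{thm}[Lower bound]\label{thm:lower}
In each of the three classes, under \eqref{eq:standing}, for every integer $k\ge1$ and $1/N\le\eta<1/2$,
\[
\mathcal E\big((1-2\eta)kN\big)\ge\frac{\eta^2}{20}\,E_0\Big(\frac{\eta}{72R}\Big)^{k-1}.
\]
The bound already holds for quadratic components with $\mu I\preceq\nabla^2F\preceq2\mu I$.
\end{thm}

\begin{proof}
We use the components $\mu f_i$ under Assumptions~\ref{as:mice} and~\ref{as:convex}, and $\mu\tilde f_i$ under Assumption~\ref{as:pl}. Take $\alpha^2=V/(4\mu^2)$ under Assumption~\ref{as:mice}, and $\alpha^2=2N\Delta/\mu$ otherwise. By Lemma~\ref{lem:reg} and \eqref{eq:standing}, every realization belongs to the class in question.

Consider an algorithm with expected cost at most $(1-2\eta)kN$ and output $\hat\xi$. Let $T$ be the largest integer smaller than $(1-\eta)kN$. By Markov's inequality, the algorithm stops within $T$ queries with probability at least $1-\frac{1-2\eta}{1-\eta}\ge\eta$. Put $m=\lfloor\eta N\rfloor\ge\eta N/2$. Then $T<k(N-m)$, so Lemma~\ref{lem:count} applies.

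For $|w|=k$, let $y_w=\hat\xi_w/\|\hat\xi_w\|$ if the algorithm stops within $T$ queries and $\hat\xi_w\ne0$, and let $y_w=0$ otherwise. This vector is $\mathcal H_T$-measurable. When the algorithm stops within $T$ queries,
\[
\|\hat\xi_w-c_ku_w\|^2\ge c_k^2\big(1-\inner{y_w}{u_w}^2\big).
\]
Sum over the missed words and average over the hidden variables and the algorithm. Lemmas~\ref{lem:count} and~\ref{lem:hide} give
\[
\E\|\hat\xi-\xi^*\|^2\ge c_k^2\big(\eta m^k-N^k\varepsilon(D)\big).
\]
Choose $D$ so that $N^k\varepsilon(D)\le\eta m^k/10$. By Lemma~\ref{lem:min},
\[
\E\|\hat\xi-\xi^*\|^2\ge\frac9{10}\,\eta\Big(\frac{\eta N}2\Big)^k\frac{4\alpha^2}{9N^2}\Big(\frac\nu{36N^2}\Big)^{k-1}
=\frac{\eta^2\alpha^2}{5N}\Big(\frac\eta{72R}\Big)^{k-1}.
\]
Some realization of the hidden variables satisfies the same bound. The scaled objective is $\mu$-strongly convex, so its squared gradient norm is at least $\mu^2\|\hat\xi-\xi^*\|^2$ and its optimality gap is at least $\frac\mu2\|\hat\xi-\xi^*\|^2$. Substituting $\alpha$ finishes the proof.
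\end{proof}

\begin{rmk}[A bound for every sample size]
For $N\ge4$ and $\tol<E_0/320$, the choice $\eta=1/4$ gives
\[
\mathcal C(\tol)\ge\frac N2\left\lceil\frac{\log\big(E_0/(320\,\tol)\big)}{\log(288R)}\right\rceil .
\]
Under Assumption~\ref{as:convex}, this extends the order of the lower bound in \cite{hannah} to all randomized algorithms.
\end{rmk}

\section{Gradient sampling cost analysis}\label{sec:cost}

\subsection{Cost beyond one pass}\label{sec:many}

\begin{cor}[Minimax error after $p$ passes]\label{cor:error}
For every non-integer $p>0$, there are constants $c_p,C_p>0$ depending only on $p$ with the following property. In each of the three classes, if \eqref{eq:standing} holds and $N\ge C_p(1+T_0)$, then
\[
c_p\,E_0\Big(\frac\nu N\Big)^{\lfloor p\rfloor}\le\mathcal E(pN)\le C_p\,E_0\Big(\frac\nu N\Big)^{\lfloor p\rfloor}.
\]
\end{cor}

\begin{proof}
For the lower bound, use Theorem~\ref{thm:lower} with $k=\lceil p\rceil$ and $\eta=(1-p/k)/2$. For the upper bound, use Theorem~\ref{thm:upper} with $k=\lfloor p\rfloor$ and $\eta=(p-k)/(2k+2)$. For large $C_p$, the condition on $N$ ensures $\eta\ge1/N$ in the first case and $CT_0\le\eta N$ in the second.
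\end{proof}

\begin{cor}[Staircase law]\label{cor:cost}
In any of the three classes, consider a sequence of parameters satisfying \eqref{eq:standing} along which
\[
R=N/\nu\to\infty,\qquad T_0=o(N),\qquad\tol=o(E_0).
\]
Suppose also that $|\log(R^j\,\tol/E_0)|\to\infty$ for every fixed integer $j\ge1$. Then
\[
\mathcal C(\tol)=(1+o(1))\,N\left\lceil\frac{\log(E_0/\tol)}{\log(N/\nu)}\right\rceil .
\]
\end{cor}

\begin{proof}
Write $\tol=E_0R^{-r}$ and fix $\eta\in(0,1/2)$. By passing to subsequences, it suffices to treat two cases.

Suppose first that $\lceil r\rceil=k\ge1$ is constant. The hypotheses give $R^{k}\,\tol/E_0\to\infty$ and $R^{k-1}\,\tol/E_0\to0$. Eventually, the error bound in Theorem~\ref{thm:upper} is below $\tol$ and the one in Theorem~\ref{thm:lower} is above it. Hence
\[
(1-2\eta)kN\le\mathcal C(\tol)\le(1+2\eta+o(1))kN .
\]

Suppose next that $r\to\infty$, and put $k_-=\lfloor(1-\eta)r\rfloor$ and $k_+=\lceil(1+\eta)r\rceil$. For large $R$, the bound in Theorem~\ref{thm:lower} with $k=k_-$ is at least $E_0R^{-(1+\eta)k_-}>\tol$. The bound in Theorem~\ref{thm:upper} with $k=k_+$ is at most $E_0R^{-k_+/(1+\eta)}\le\tol$. Hence
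\[
(1-2\eta)k_-N\le\mathcal C(\tol)\le(1+2\eta+o(1))k_+N .
\]
In both cases, letting $\eta\to0$ proves the claim.
\end{proof}

\begin{rmk}[Comparison with \texttt{SGD-MICE}]
Under Assumption~\ref{as:mice} with fixed parameters, $T_0=\mathcal O(\log N)$. For $\tol=N^{-a}$ with non-integer $a>1$, Corollary~\ref{cor:cost} gives $\mathcal C(\tol)=(\lfloor a\rfloor+o(1))N$. The bound \eqref{eq:source} is larger by a factor of order $\log N$. Our optimizers use prescribed sample sizes. We make no claim about the cost of the adaptive sampling rule and index set policy of \cite{mice}.
\end{rmk}

\subsection{Cost within the first pass}\label{sec:first}

Under Assumption~\ref{as:mice}, it remains to treat tolerances of order $1/N$ or larger. Here optimization costs asymptotically as much as estimating one gradient by sampling without replacement.

\begin{thm}[Optimality of the finite population correction]\label{thm:first}
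Under Assumption~\ref{as:mice}, fix $L,\mu,\sigma,V,\Delta>0$ with $\kappa\ge2$ and $\sigma^2\ge2$. If $\tol\to0$ and $\liminf N\,\tol>0$, then
\[
\mathcal C(\tol)=(1+o(1))\,M^*,\qquad M^*=\frac{NV}{V+N\,\tol}.
\]
\end{thm}

\begin{proof}
The hypotheses imply that $N\to\infty$ and that $M^*$ has the order of $1/\tol$.

\emph{Upper bound.} Fix $\eta\in(0,1/4)$. Lemma~\ref{lem:warm} with $\tau=\tol/\eta$ gives a point $y$ at cost at most $C\eta V/\tol+o(M^*)$. Let $v_0$ be the mean of
\[
M=\left\lceil\frac{NV}{V+(1-2\eta)N\,\tol}\right\rceil\le\min\Big\{N,\frac{M^*}{1-2\eta}+1\Big\}
\]
component gradients at $y$, drawn without replacement. By \eqref{eq:second},
\[
\E\norm{v_0-\nabla F(y)}^2\le\frac N{N-1}\Big(\frac1M-\frac1N\Big)\big(\sqrt V+\sigma\sqrt\tau\big)^2\le(1-2\eta+o(1))\,\tol .
\]
One stage with $\delta=\eta^2$ has bounded cost. By \eqref{eq:stage}, its output has expected error at most
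\[
\frac{1-\eta+o(1)}{1-4\eta^2}\,\tol ,
\]
which is eventually below $\tol$. Letting $\eta\to0$ gives $\limsup\mathcal C(\tol)/M^*\le1$.

\emph{Lower bound.} Fix $N$ with $V<\mu N\Delta$. Consider an algorithm with expected cost at most $T$ and expected error at most $\tol$ on the class. On $\R^D$, take
\[
f_i(\xi)=\frac\mu2\norm\xi^2-\inner{\theta_i}\xi,\qquad\theta_i=\theta+z_i,
\]
where $\theta\sim\mathcal N(0,\mu\Delta I/D)$ and the $z_i\sim\mathcal N(0,VI/D)$ are independent. Let $\bar\theta$ be the mean of the $\theta_i$, so that $\nabla F(\xi)=\mu\xi-\bar\theta$. As $D\to\infty$, in probability,
\[
\frac1N\sum_i\norm{\theta_i-\bar\theta}^2\to\Big(1-\frac1N\Big)V<V,\qquad\norm{\bar\theta}^2\to\mu\Delta+\frac VN<2\mu\Delta .
\]
The problem therefore belongs to the class with probability tending to one.

Let $\hat\theta$ be the projection of $\mu\hat\xi$ onto the ball of radius $\sqrt{2\mu\Delta}$, with $\hat\theta=0$ if the algorithm never stops. Let $M\le N$ be the number of distinct indices queried. On the class, the projection does not increase the distance to $\bar\theta$. Moreover, $\E\|\hat\theta-\bar\theta\|^4$ is bounded uniformly in $D$. Thus, as $D\to\infty$,
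\[
\E\|\hat\theta-\bar\theta\|^2\le\tol+o(1),\qquad\E M\le T+o(1).
\]

We may let a query to $i$ reveal $\theta_i$. The choice of indices and the decision to stop depend only on revealed vectors and independent randomness, so they do not alter the Gaussian posterior. With $M_0=V/(\mu\Delta)$, the posterior covariance of $\theta$ has trace $V/(M+M_0)$. That of $\bar\theta$ has trace
\[
\frac{(N-M)^2}{N^2}\,\frac V{M+M_0}+\frac{(N-M)V}{N^2}\ge\frac VN\,\frac{N-M}{M+M_0}.
\]
The right-hand side is convex and decreasing in $M$. Jensen's inequality and the limit $D\to\infty$ give $\tol\ge\frac VN\frac{N-T}{T+M_0}$, and hence $T\ge M^*-M_0$. Since $M_0$ is fixed and $M^*\to\infty$, the proof is complete.
\end{proof}

\section{Conclusion}

For three classes of well-conditioned finite sums in unrestricted dimension, each completed pass lowers the minimax error by a factor of order $N/\nu$. Between two consecutive whole numbers of passes, its order does not change. Away from the threshold tolerances, the minimax cost is therefore asymptotically a whole number of passes. Telescoping gradient estimators attain this cost, and adaptive sampling, stored gradients, function values, and proximal queries cannot reduce its leading term.

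Two questions remain open. First, when $\tol$ has the order of $E_0R^{-j}$ for a fixed $j\ge1$, our bounds place the cost between $j$ and $j+1$ passes but do not identify its limit. Likewise, Corollary~\ref{cor:error} does not cover integer $p$. Second, the dimension of our hard instance is polynomial in $N$ for fixed $k$, with a degree that grows with $k$. We do not know the smallest dimension in which the staircase appears.

\end{document}
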